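# Variance Inflation with Unknown Variances in Thompson Sampling: A Cube-Root Law and the Price of Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Simchi-Levi showed that inflating the sampling variance of Gaussian Thompson Sampling brings the probability of linear regret down to $\exp(-\Omega(\sqrt T))$. For unknown variances they proposed a Gamma-Normal version, whose safety they assessed by simulation. We show that this version loses the guarantee, even with Gaussian rewards. It spends a fixed fraction of the horizon on inferior arms, or selects a wrong arm, with probability $\exp(-(c+o(1))T^{1/3}\ln^{4/3}T)$. The constants are explicit and do not depend on the reward law of the best arm.

The loss is the price of adapting to small variances. Among anytime policies with expected regret $\tilde O(\sigma\sqrt{KT}+K(T/K)^\gamma)$ at every unknown noise level $\sigma$, the best worst-case regret tail is $\exp(-\tilde\Theta(x/\sqrt{KT}\wedge(x/K)^\gamma))$. The Gamma-Normal policy lies on this frontier at $\gamma=1/3$, and rescaling its prior term reaches every $\gamma\in(0,1/2]$. Finally, under noise with tails $\exp(-y^\theta)$ and $\theta<2/3$, the comparison reverses: learning the variance is safer than knowing it.

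## 1 Introduction

A bandit policy with small expected regret can still fail badly on a single run. Thompson Sampling (TS) and other policies tuned for logarithmic regret abandon the best arm with a probability that decays slowly in the horizon [5, 16]. Zhu and Simchi-Levi [18] found a simple remedy, TS-VI. With $K$ arms, it multiplies the sampling variance of an arm pulled $n$ times before round $t$ by $t/(Kn)$. Under sub-exponential noise, regret then exceeds a large threshold $x$ with probability $\exp(-\Omega(x/\sqrt{KT}))$.

That theorem concerns a base variance fixed in advance. For unknown arm-specific variances, [18, Algorithm 3] applies the same inflation to a Gamma-Normal posterior. We call this policy GN-VI. It is reported there to remain safe in simulations, but it is not analyzed. There is reason for doubt, because the samples that make the best arm look poor also determine the variance that is meant to rescue it. We therefore ask:

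*Does variance inflation still make Thompson Sampling safe when the variance being inflated is learned from the data?*

### 1.1 Our contributions

**A cube-root law.** The $\sqrt T$ guarantee does not survive. We determine the failure probability of GN-VI, both within the experiment and in best arm selection, including the leading constant in the exponent (Theorem 1). The exponent has order $T^{1/3}\ln^{4/3}T$.

**The frontier between adaptivity and safety.** In exchange, GN-VI has expected regret $\tilde O(\sigma\sqrt{KT}+K^{2/3}T^{1/3})$ without knowing the largest standard deviation $\sigma$. Up to logarithms in the exponent, no anytime policy with this guarantee has a lighter worst-case tail. We find the whole trade-off and attain it with a one-parameter extension of GN-VI (Theorems 2 and 3).

**A reversal under heavier tails.** For noise tails $\exp(-y^\theta)$ with $\theta\le1$, the probability of linear regret is $\exp(-T^{\theta/2+o(1)})$ for TS-VI and $\exp(-T^{(\theta\wedge1/3)+o(1)})$ for GN-VI. The endpoint of our family attains $\exp(-T^{(\theta\wedge1/2)+o(1)})$, which is at least as good as both (Theorem 4).

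### 1.2 Other Related Work

**Regret tails.** Simchi-Levi, Zheng and Zhu [16, 17] introduced bonuses of order $\sqrt{t/K}/n$ for tail control and characterized how instance-dependent regret limits the tail. Lee and Oh [12] obtained the sharp bound $O(\sigma\sqrt{KT}\ln(1/\delta))$ at all confidence levels, with a bonus tuned to $\sigma$. Exact exponents are known for policies with logarithmic regret [5, 13] and for a scale-free policy with slowly varying forced exploration [7]. These results do not combine light tails with worst-case regret that adapts to unknown variances.

Our lower bound uses the change of measure of [5, 17], and has the same form as the bound in [17]. Its hypothesis differs: it permits regret of order $\sqrt T$ on every fixed noisy instance, and the obstruction comes from variances that vanish with the horizon.

**Unknown variances and scales.** Empirical Bernstein bonuses go back to [2]. Without inflation, the expected regret of TS with unknown variances is studied in [9, 14], and [9] shows that it is sensitive to the prior. Trade-offs between expected-regret criteria under unknown scales appear in [6, 8]. Do and Nguyen [4] show that the exploration spent on zero-variance competitors governs which reward laws admit logarithmic regret. The same quantity governs the tail in our setting.

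**Borrowed tools.** We use the quasi-optimism viewpoint of [11, 12] and a version of the saturated-arm argument of [1]. That studentizing can tame heavy tails is familiar from self-normalized large deviations [15].

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $a_+=a\vee0$, and $\bar\Phi$ for the standard normal tail. A tilde hides powers of $\ln T$.

## 2 Model and Setup

There are $K\ge2$ arms. The $n$th pull of arm $k$ returns $Y_{k,n}$. All rewards are independent, and those of arm $k$ are identically distributed with mean $\mu_k$. Arm 1 is optimal and $\Delta_k=\mu_1-\mu_k$. The arm pulled in round $t$ is $a_t$, and $n_{t,k}$ counts the pulls of arm $k$ before round $t$.

For $\theta\in(0,1]$, let $\Gamma_\theta$ be the set of environments in which every arm satisfies
$$\Delta_k\le1,\qquad|\mu_k|\le\nu,\qquad\mathbb E\exp\big(|(Y_{k,1}-\mu_k)/\nu|^\theta\big)\le2 .$$
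The case $\theta=1$ is sub-exponential noise. The constant $\nu\ge1$ is taken large enough to admit standard Gaussian noise. Let $\Gamma_\theta(\sigma)$ be the subset in which all variances are at most $\sigma^2$. The policy knows none of $\theta,\nu,\sigma,T$.

Positive constants $c,C$ may change between lines. They depend only on $\theta$, $\nu$ and the policy parameters, except that in statements about a fixed environment they may depend on that environment.

### 2.1 Evaluation metric

Following [18], we measure efficiency by the mean of $R(T)=\sum_{t\le T}\Delta_{a_t}$ and safety by its tail. We also keep the selection rule of [18]: $\hat a_T^*$ is the arm pulled most often in rounds $\lceil T/2\rceil+1,\dots,T$.

### 2.2 Gamma-Normal sampling with variance inflation

Fix $\mu_0\in\mathbb R$ and $\kappa_0,\alpha_0,\beta_0,\eta>0$. For an arm with rewards $Y_1,\dots,Y_n$ and sample mean $\bar Y$, put
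$$\kappa=\kappa_0+n,\qquad d=2\alpha_0+n,\qquad m=\frac{\kappa_0\mu_0+n\bar Y}{\kappa},$$
$$S=\sum_{i\le n}(Y_i-\bar Y)^2,\qquad A=2\beta_0+\frac{\kappa_0n}{\kappa}(\bar Y-\mu_0)^2 .$$
For $n=0$ these read $m=\mu_0$, $S=0$ and $A=2\beta_0$. The posterior precision is Gamma with shape $d/2$ and rate $(S+A)/2$, so $A$ is the part of the scale estimate that involves the prior.

**Algorithm 1: GN-VI($\rho$), for $\rho\in(-1,1]$.** In each round $t=1,2,\dots$:

1. For each arm $k$, set $v=t/(K\kappa)$, draw an independent Student variable $\xi$ with $d$ degrees of freedom, and let
$$X_{t,k}=m+w\xi,\qquad w^2=\eta^2\,v\,\frac{S+v^\rho A}{\kappa d}.\tag{1}$$
2. Pull $a_t=\arg\max_kX_{t,k}$ and update its statistics.

GN-VI(0) is GN-VI, that is, Algorithm 3 of [18] with a common prior and the Gamma draw integrated out. We read the undefined $\tau_k$ in line 8 of that algorithm as $\kappa_k$, as conjugacy requires. The factor $v^\rho$ is our only change. Throughout,
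$$\gamma=\frac{1+\rho}{3+\rho}\in(0,1/2].$$
For comparison, TS-VI pulls each arm once and then uses $m=\bar Y$, $w=\sigma_0\sqrt{t/K}/n$ and a standard normal $\xi$.

## 3 Failure probability in a fixed environment

### 3.1 Main results

**Theorem 1 (Cube-root law).** *Fix an environment in $\Gamma_\theta$ with $\theta>1/3$, $\mu_1>\mu_2$, and $\mu_2>\mu_k$ for $k\ge3$. Suppose arm 1 has a bounded, continuous, everywhere positive density. Define*
$$G^2=\frac1{\kappa_0}+\frac{(\mu_2-\mu_0)_+^2}{2\beta_0},\qquad I(\tau)=\left(\frac{\eta^2\,\tau\ln^4\tau}{162\,K\,G^2}\right)^{1/3}.$$
*Under GN-VI, for every $\delta\in(0,1)$, as $T\to\infty$,*
$$-\ln\mathbb P\big(T-n_{T+1,1}>\delta T\big)\sim I(\delta T),$$
$$-\ln\mathbb P\big(\hat a_T^*\ne1\big)\sim I(3T/4)\sim\frac16\left(\frac{\eta^2\,T\ln^4T}{K\,G^2}\right)^{1/3}.$$

For two arms, the first event is $R(T)>\delta\Delta_2T$.

The cause of failure is a collapse of the variance estimate. Suppose the first $n$ rewards of the best arm fall in a window of width about $n^{-1/2}$ below $\mu_2$. Then $S$ stays bounded, and $w$ has order $\sqrt t/n^{3/2}$ instead of $\sqrt t/n$. The arm is essentially ignored until time $\tau$ once $n$ reaches
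$$n_*=\left(\frac{4\eta^2\tau\ln\tau}{3KG^2}\right)^{1/3}.$$
Each such reward has probability $\tau^{-1/6+o(1)}$, and indeed $I(\tau)=\frac16n_*\ln\tau$. The next two lemmas, stated under the assumptions of Theorem 1, show that no other route to failure is more likely and that this route succeeds.

**Lemma 1.** *Fix $\zeta\in(0,1)$. The probability that $a_t\ne1$ in at least $\zeta\tau$ rounds of $(\tau,\tau/\zeta]$ is at most $\exp(-(1-o(1))I(\tau))$.*

**Lemma 2.** *We have $\mathbb P(n_{\tau+1,2}\ge\tau-2K\tau^{3/4})\ge\exp(-(1+o(1))I(\tau))$.*

### 3.2 Implications

**Safety.** Theorem 1 covers Gaussian and Laplace rewards, the two families simulated in [18]. Hence neither the regret bound nor the selection bound of [18] extends to GN-VI, for any fixed prior and any $\eta$. This does not contradict the theorems of [18], which concern TS-VI.

**Robustness.** The rate $I$ involves neither the mean nor the variance of the best arm, so a larger lead does not improve it. If $\mu_0\ge\mu_2$, it does not depend on the reward laws at all and is proportional to $\kappa_0^{1/3}$. A vaguer prior on the mean is therefore less safe.

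## 4 Worst-case regret and heavier tails

### 4.1 Main results

**Theorem 2 (Adaptivity and safety).** *Let $T\ge K\vee3$. For every $\theta\in(0,1]$, GN-VI($\rho$) satisfies*
$$\sup_{\Gamma_\theta(\sigma)}\mathbb E[R(T)]\le C\Big(\sigma\sqrt{KT}\ln^2T+K(T/K)^\gamma\sqrt{\ln T}+K\ln^CT\Big).$$
*If $\theta\ge1/2$, then for all $x\ge C\sqrt{KT}\ln^{5/\gamma}T$,*
$$\sup_{\Gamma_\theta}\mathbb P(R(T)>x)\le\exp\left(-c\left(\frac x{\sqrt{KT}}\wedge\frac{(x/K)^\gamma}{\ln^3T}\right)\right).$$

**Theorem 3 (Lower bound for all policies).** *Let $\gamma\in[0,1/2]$ and $\Lambda\ge1$. Suppose a policy satisfies*
$$\mathbb E[R(t)]\le\Lambda\big(\sigma\sqrt{Kt}+K(t/K)^\gamma\big)$$
*for all $K\le t\le T$, all $\sigma\in(0,1]$, and all Gaussian environments with means in $[-\frac12,\frac12]$ and variances at most $\sigma^2$. Then for each $x$ with $16\Lambda\sqrt{KT}\le x\le T/8$, one of these environments has*
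$$\mathbb P(R(T)>x)\ge\frac14\exp\left(-64\Lambda\left(\frac x{\sqrt{KT}}\wedge(x/K)^\gamma\ln\frac xK\right)\right).$$
*For $x=T/8$, the hypothesis is needed only at $t=T$.*

**Theorem 4 (Heavier tails).** *Fix a two-armed environment in $\Gamma_\theta$ with $\Delta_2>0$, in which $\mathbb P(\pm(Y_{k,1}-\mu_k)>y)\ge e^{-Cy^\theta}$ for both arms, both signs and all large $y$. For every $\delta\in(0,1/2)$,*
$$\mathbb P(R(T)>\delta\Delta_2T)=\begin{cases}\exp(-T^{\theta/2+o(1)})&\text{under TS-VI, for any }\sigma_0>0,\\ \exp(-T^{(\theta\wedge\gamma)+o(1)})&\text{under GN-VI}(\rho).\end{cases}$$

The upper bounds for GN-VI($\rho$) rest on Lemma 5 in the appendix, which shows that $m+w$ is rarely far below the true mean. The two parts of $w$ protect against different events. The prior term protects against samples that are too concentrated. The empirical term protects against outliers: by Cauchy–Schwarz, inflation by $v$ compensates for a number of extreme losses proportional to $v$, whatever their size.

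### 4.2 Implications

**Efficiency.** Theorems 2 and 3 match. For $\theta\ge1/2$ and $C\sqrt{KT}\ln^CT\le x\le T/8$, GN-VI($\rho$) has worst-case tail
$$\exp\Big(-\tilde\Theta\Big(\frac{x}{\sqrt{KT}}\wedge(x/K)^\gamma\Big)\Big),$$
and no anytime policy with its expected-regret guarantee does better. At $\gamma=0$, Theorem 3 says that expected regret $O(\sigma\sqrt{KT}+K)$ for all $\sigma$ forces a polynomial tail. Thus the known-variance guarantee of [12] cannot be attained when arm-specific variances are unknown.

**Safety.** GN-VI keeps the tail rate of TS-VI up to $x\approx K^{1/4}T^{3/4}$ and loses it beyond. Taking $\rho=1$ restores the rate $x/\sqrt{KT}$ for $x\le T/\ln^6T$, and restores it within a factor $\ln^3T$ for larger $x$.

**Robustness.** Theorem 4 gives the following powers of $T$ in the exponent.

| Noise tail | TS-VI | GN-VI | GN-VI(1) |
|---|---|---|---|
| $\theta=1$ | $1/2$ | $1/3$ | $1/2$ |
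| $\theta=2/3$ | $1/3$ | $1/3$ | $1/2$ |
| $\theta=1/2$ | $1/4$ | $1/3$ | $1/2$ |
| $\theta\le1/3$ | $\theta/2$ | $\theta$ | $\theta$ |

GN-VI has a larger power than TS-VI exactly when $\theta<2/3$, even if TS-VI is given the true variance. GN-VI(1) keeps the power $1/2$ down to $\theta=1/2$ without truncating any reward.

## 5 Conclusion

Learning the variance exposes inflated Thompson Sampling to unusually concentrated samples and protects it from unusually large ones. The first effect produces the cube-root law, which is unavoidable at the level of adaptivity that GN-VI achieves. Inflating the prior term removes this effect and keeps the protection. Two questions remain.

**Logarithmic factors.** Theorems 2 and 3 agree only up to powers of $\ln T$, and the sharp powers are unknown.

**Moderate horizons.** Theorem 1 is asymptotic, and we report no simulations. It would be useful to know at which horizons variance collapse becomes the main source of failure.

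## A Proof of Results

We draw all rewards and independent Student variables $\xi_{t,k,n}$ in advance. Let $X_{t,k,n}=m_{k,n}+w_{t,k,n}\xi_{t,k,n}$ be the sample that arm $k$ would produce in round $t$ after $n$ pulls. We drop indices when they are clear. Variances in $\Gamma_\theta$ are bounded, so we may assume $\sigma\le C$.

The width $w$ increases with $t$. Since $m-\mu_0=(n/\kappa)(\bar Y-\mu_0)$ and $\kappa/d$ is bounded above and below,
$$A\ge2\beta_0+\kappa_0(m-\mu_0)^2,\qquad\kappa w\ge c_0\big(\sqrt{vS}+v^{(1+\rho)/2}\sqrt A\big).\tag{2}$$
The second inequality also holds in reverse with another constant. Given $T\ge3$ and $L\ge1$, set
$$b_t=\sqrt{t/K},\quad z=8\sqrt{\ln T},\quad h=\nu(4\ln T)^{1/\theta},\quad H=hL^{1/\theta},\quad q=\frac1{\gamma\wedge\theta}\ge2 .$$

### A.1 Concentration tools

**Lemma 3.** *(a) If $\xi$ is Student with $d$ degrees of freedom and $y\ge0$, then $\mathbb P(\xi>y)\ge\bar\Phi(y)$ and $\mathbb P(|\xi|>y)\le(1+y^2/d)^{-d/2}$. In particular $\mathbb P(\xi>1)\ge1/7$, and $\mathbb P(|\xi|>z)\le T^{-2}$ when $d\ge\ln T$. These two consequences also hold for a standard normal $\xi$.*

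*(b) Let $U_t\in[0,1]$ be a finite adapted sequence with conditional means $p_t$. Each of the inequalities $\sum U_t\le2\sum p_t+L$ and $\sum p_t\le2\sum U_t+2L$ fails with probability at most $e^{-L}$.*

**Proof.** (a) We have $\mathbb P(\xi>y)=\mathbb E\bar\Phi(y\sqrt V)$ with $V=\chi_d^2/d$. The integrand is convex in $V$, so Jensen's inequality gives the lower bound. The upper bound follows from $2\bar\Phi(u)\le e^{-u^2/2}$, and it decreases in $d$.

(b) The conditional means of $e^{U_t}$ and $e^{-U_t}$ are at most $e^{2p_t}$ and $e^{-p_t/2}$. Apply Markov's inequality to the two resulting supermartingales. ∎

For one arm with mean $\mu$, write $Z_i=\mu-Y_i$, $D_n=\sum_{i\le n}Z_i$ and $Q_n=\sum_{i\le n}Z_i^2$. Then $Q_n=S+D_n^2/n$ and $\kappa(\mu-m)=D_n+\kappa_0(\mu-\mu_0)$.

**Lemma 4.** *Each arm $k$ has an event $\mathcal G_k$, determined by its rewards and of probability at least $1-5Te^{-L}$, on which the following hold for all $1\le n\le T$ and $u\in[0,L]$:*
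$$|D_n|\le\sqrt{uQ_n}+C\sqrt{L(Q_n\wedge n\sigma^2)}+ChL+CL\Big(\frac L{1\vee u}\Big)^{1/\theta-1},\tag{3}$$
$$|D_n|\le C\sigma\sqrt{nL}+CH,\qquad\sqrt{Q_n}\le C\sigma\sqrt n+CH.\tag{4}$$

**Proof.** Split $Z=Z'+Z''$ with $Z'=Z\mathbf 1\{|Z|\le h\}$. For $W=|Z/\nu|^\theta$ we have $\mathbb E[e^{W/2}\mathbf 1\{W>4\ln T\}]\le2T^{-2}$. Hence $|\mathbb EZ'|=|\mathbb EZ''|\le CT^{-2}$ and $\mathbb E\exp(\frac12|Z''/\nu|^\theta)\le1+2T^{-2}$. By Markov's inequality, outside probability $e^{-L}$,
$$\sum_{i\le T}|Z_i''|^\theta\le CL .$$
Let $j=\lfloor u\rfloor$. The $j$ largest of $|Z''_1|,\dots,|Z''_n|$ sum to at most $\sqrt{uQ_n}$. Each remaining one is at most $(CL/(j+1))^{1/\theta}$, so the remaining ones sum to at most $CL(L/(j+1))^{1/\theta-1}$. Also $(\sum Z_i''^2)^{1/2}\le CL^{1/\theta}$.

Let $s^2=\mathbb EZ'^2\le\sigma^2$. For each $n$, Bernstein's inequality [3] gives
$$\Big|\sum_{i\le n}(Z_i'-\mathbb EZ_i')\Big|\le s\sqrt{2nL}+2hL$$
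outside probability $2e^{-L}$. Lemma 3(b), applied to $Z_i'^2/h^2$, gives
$$\sum_{i\le n}Z_i'^2\le2ns^2+h^2L,\qquad ns^2\le2Q_n+2h^2L$$
outside probability $2e^{-L}$. A union bound over $n$ proves (3) and the second part of (4). The first part of (4) is (3) with $u=0$. ∎

Let $\mathcal G=\bigcap_k\mathcal G_k$. On $\mathcal G_k$, for $H\le n\le T$, (4) gives $A\le C$ and
$$|m-\mu|\le C\sigma\sqrt{\frac Ln}+\frac{CH}n,\qquad w\le C\Big(\frac{b_t^{2\gamma}}n\Big)^{(3+\rho)/2}+\frac{Cb_t\sqrt S}{n^{3/2}}.\tag{5}$$
The bound on $w$ uses only $A\le C$. We will usually combine it with $S\le Q_n$.

**Lemma 5.** *Let $\varphi_t=C\sigma L/b_t+C(hL)^q/b_t^2$, with $C$ sufficiently large. On $\mathcal G_k$, whenever $\varphi_t<1$, we have $m+w\ge\mu-\varphi_t$ for all $0\le n\le T$. Moreover, there is a constant $C_1$ such that on $\mathcal G_k$, for every $t$ and all $C_1L\le n\le T$,*
$$\mu-m-w\le\frac{C\sigma L}{b_t}+\frac{ChL}n+\frac{CL^{2\vee(1/\theta)}}{b_t^2}.\tag{6}$$

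**Proof.** Substitute $\sqrt{Q_n}\le\sqrt S+|D_n|/\sqrt n$ in (3). If $n\ge C_1L$ with $C_1$ large, the multiples of $|D_n|$ on the right can be absorbed on the left. Taking first $u=L$ and then a general $u\le L$ gives
$$\kappa(\mu-m)\le C\sqrt{LS}+ChL,\tag{7}$$
$$\kappa(\mu-m)\le2\sqrt{uS}+C\sigma\sqrt{nL}+ChL+CL^{1/\theta}(1\vee u)^{1-1/\theta}.\tag{8}$$
Choose $C_2$ so that $c_0\sqrt{C_2}$ exceeds the first constant in (7). Recall that $1/\kappa=v/b_t^2$.

*Case 1: $n<C_1L$.* By (2), $\sqrt A\ge c|\mu-m|$, and so
$$w\ge c\,(b_t^{2\gamma}/\kappa)^{(3+\rho)/2}\,|\mu-m| .$$
If $\varphi_t<1$, then $b_t^{2\gamma}$ is at least a large multiple of $L$, while $\kappa\le(\kappa_0+C_1)L$. Thus $w\ge|\mu-m|$.

*Case 2: $n\ge C_1L$ and $v\ge C_2L$.* By (2) and (7),
$$\kappa(\mu-m-w)\le ChL-cv^{(1+\rho)/2},$$
which gives (6). The right side is positive only if $v\le C(hL)^{2/(1+\rho)}$. In that case $\mu-m-w\le ChLv/b_t^2\le C(hL)^{1/\gamma}/b_t^2\le\varphi_t$.

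*Case 3: $n\ge C_1L$ and $v<C_2L$.* Use (8) with $u=v\min\{c_0^2/4,1/C_2\}$. Then $u\le L$ and $2\sqrt{uS}\le\kappa w$. Since $v\le C(1\vee u)\le CL$,
$$\mu-m-w\le\frac{C\sigma L}{b_t}+\frac{ChL}\kappa+\frac{CL^{1/\theta}(1\vee u)^{2-1/\theta}}{b_t^2}.$$
The last numerator is at most $CL^{2\vee(1/\theta)}$, which gives (6). Also $hL/\kappa\le ChL^2/b_t^2$, so the total is at most $\varphi_t$. ∎

### A.2 The cube-root law

**Proof of Lemma 1.** Fix $\varepsilon\in(0,1)$. Let $G_\ell$ denote $G$ with $\ell$ in place of $\mu_2$, and choose $\ell\in(\mu_2,\mu_1)$ with $G_\ell\le G/(1-\varepsilon)$. Put $T=\lfloor\tau/\zeta\rfloor$ and $L=\tau^{1/3+\lambda}$, where
$$0<\lambda<\min\{\varepsilon/2,\ \theta-1/3,\ 1/100\}.$$
Then $H\le\tau^{1-c}$ for large $\tau$, and events of probability $O(Te^{-L})$ are negligible compared with $e^{-I(\tau)}$.

Define $s_n=(\ell-m_{1,n})_+/w_{\tau,1,n}$. In a round $t>\tau$ with $n_{t,1}=n$, the conditional probability of $X_{t,1}>\ell$ is at least $\bar\Phi(s_n)$. We bound $s_n$ in three ranges and then count rounds.

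*Step 1: $n\le(1-\varepsilon)n_*$.* Cauchy–Schwarz and (2) give
$$\ell-m\le(\ell-\mu_0)_++|\mu_0-m|\le G_\ell\sqrt A .$$
Therefore, for every reward sequence,
$$s_n^2\le\frac{G_\ell^2K\kappa^2d}{\eta^2\tau}\le(1-\varepsilon+o(1))\frac43\ln\tau .$$
Hence $\bar\Phi(s_n)\ge p$ for some $p=\tau^{-2(1-\varepsilon)/3-o(1)}$.

*Step 2: $(1-\varepsilon)n_*<n\le\tau^{2/5}$.* Let $\mathcal B$ be the event that $s_n>1$ for some $n$ in this range. By (2), $s_n>1$ implies
$$\sqrt{S/n}\le C(1+|\bar Y|)\,n/\sqrt\tau .\tag{9}$$
Put $B=\ln^4\tau$. If (9) holds and $|\bar Y|\le B$, then $(Y_1,\dots,Y_n)$ lies in a cylinder around the diagonal. Its length is $2B\sqrt n$, and its cross-section is an $(n-1)$-dimensional ball of radius $CBn^{3/2}/\sqrt\tau$. A $j$-dimensional ball of radius $r$ has volume at most $(2\pi er^2/j)^{j/2}$. Since the density is bounded, this event has probability at most
$$\tau\,(CBn/\sqrt\tau)^{n-1}.$$
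If (9) holds and $|\bar Y|>B$, then $\sqrt{S/n}\le|\bar Y|/4$ for large $\tau$. At least half of the rewards then satisfy $|Y_i|\ge B/2$. As $\theta>1/3$, this has probability at most $2^n\,\mathbb P(|Y_1|\ge B/2)^{n/2}\le\tau^{-n}$.

The function $(n-1)\ln(\sqrt\tau/(CBn))$ increases on the present range. At the left endpoint it equals $(1-\varepsilon+o(1))\frac16n_*\ln\tau$. A union bound gives
$$\mathbb P(\mathcal B)\le\exp\big(-(1-\varepsilon-o(1))I(\tau)\big).$$

*Step 3: $\tau^{2/5}<n\le T$.* The right side of (6) at $t=\tau$ is $o(1)$. Thus $s_n\le1$ on $\mathcal G_1$.

*Step 4: counting rounds.* Let $\zeta'=\zeta/(100K)$. Call an arm *mature* if it has at least $\zeta'\tau$ pulls. Call a round *open* if $\max_{k\ge2}X_{t,k}\le\ell$. Every round in $(\tau,T]$ with $a_t\ne1$ is of at least one of the following types.

1. The pulled arm is not mature. There are at most $K(\zeta'\tau+1)$ such rounds.
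2. The sample of some mature arm is on the opposite side of $\ell$ from its mean. On $\mathcal G$, (4) and (5) show that mature arms have $|m-\mu|+w=o(1)$ uniformly. Such a round thus has conditional probability $o(1)$. By Lemma 3(b), there are $o(\tau)$ of them outside a negligible event.
3. The round is open and arm 1 is not mature.

To count the third type, reveal the samples of arms $k\ge2$ before that of arm 1. In an open round, $X_{t,1}>\ell$ forces a pull of arm 1. Apply the second inequality of Lemma 3(b) to these forced pulls, separately in two ranges of $n_{t,1}$. Outside $\mathcal B$ and a negligible event, we obtain the following bounds.

- The open rounds with $n_{t,1}\le(1-\varepsilon)n_*$ number at most $2(n_*+1+L)/p=o(\tau)$, by Step 1 and $\lambda<\varepsilon/2$.
- The open rounds with $(1-\varepsilon)n_*<n_{t,1}<\zeta'\tau$ number at most $14(\zeta'\tau+1+L)$, by Steps 2 and 3.

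The total is at most $(K+14)\zeta'\tau+o(\tau)<\zeta\tau$. So the event of the lemma has probability at most $\mathbb P(\mathcal B)+O(Te^{-L})$. Let $\varepsilon\downarrow0$. ∎

The next lemma holds for every $\rho$ and $\theta$.

**Lemma 6.** *Fix an environment and a level $\ell<\mu_2$ with $\ell>\mu_k$ for all $k\ge3$. Let $N'\le N$ be integers with $\tau^c\le N\le\tau^{3/4}$. Let $\mathcal E$ be an event determined by the rewards of arm 1, on which*
$$\mathbb P(X_{t,1,n}>\ell\mid\text{rewards})\le p\qquad\text{for all }t\le\tau,\ N'\le n\le N .$$
*If $\tau p=o(N-N'+1)$, then $\mathbb P(n_{\tau+1,2}\ge\tau-2K\tau^{3/4})\ge e^{-CN}\mathbb P(\mathcal E)$ for large $\tau$.*

**Proof.** Take $T=\tau$ and $L=\ln^2\tau$. By Lemma 4 and the strong law, there is a constant $C_3$ such that, with probability at least $1/2$, all $\mathcal G_k$ with $k\ge2$ hold and $\inf_nm_{2,n}\ge-C_3$. This event is independent of $\mathcal E$. Condition on rewards in both events.

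An unpulled arm has $w\ge c$, so its sample is below $-C_3$ with probability at least $c$. The sample of arm 2 is at least $-C_3$ with probability at least $1/2$. Hence arm 2 is pulled in all of the first $N$ rounds with probability at least $e^{-CN}$. Condition on this too. The following two statements about rounds in $(N,\tau]$ then hold with probability $1-o(1)$.

(i) Whenever $k\ge2$ and $t^{3/4}\le n\le\tau$, the sample $X_{t,k,n}$ is on the same side of $\ell$ as $\mu_k$. Indeed, (4) and (5) give $m_{k,n}=\mu_k+o(1)$ and $w\le Ct^{-1/4}$. Lemma 3(a) and a union bound give $|\xi_{t,k,n}|\le z$ for all these indices, since each fails with probability at most $\tau^{-32+o(1)}$.

(ii) At most $N-N'$ rounds have both $N'\le n_{t,1}\le N$ and $X_{t,1}>\ell$. This follows from Markov's inequality.

We show by induction on $t>N$ that $n_{t,1}\le N$ and that $n_{t,k}\le t^{3/4}+1$ for $k\ge3$. These bounds imply
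$$n_{t,2}\ge N\vee\big(t-1-N-K(t^{3/4}+1)\big)\ge t^{3/4},$$
so $X_{t,2}>\ell$ by (i). An arm $k\ge3$ with at least $t^{3/4}$ pulls is therefore not pulled. After its $N'$th pull, arm 1 is pulled only in rounds counted in (ii). This completes the induction, and the bounds at $t=\tau+1$ prove the lemma. ∎

**Proof of Lemma 2.** We have
$$G=\sup_{y<\mu_2}\frac{\mu_2-y}{\sqrt{2\beta_0+\kappa_0(y-\mu_0)^2}} .$$
If $\mu_2>\mu_0$, the supremum is attained at $y=\mu_0-2\beta_0/(\kappa_0(\mu_2-\mu_0))$. Otherwise it is approached as $y\to-\infty$. Given $\varepsilon>0$, we can therefore fix $y<\ell<\mu_2$, with $\ell>\mu_k$ for $k\ge3$, such that
$$\frac{(\ell-y)^2}{2\beta_0+\kappa_0(y-\mu_0)^2}\ge\frac{G^2}{(1+\varepsilon)^2}.$$
Let $N'=\lceil(1+\varepsilon)n_*\rceil$ and $N=\lceil(1+2\varepsilon)n_*\rceil$. Let $\mathcal E$ be the event that $|Y_{1,i}-y|\le(N\ln\tau)^{-1/2}$ for all $i\le N$. The density is continuous and positive at $y$, so
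$$\mathbb P(\mathcal E)\ge\big(c(N\ln\tau)^{-1/2}\big)^N=\exp\big(-(1+2\varepsilon+o(1))I(\tau)\big).$$
On $\mathcal E$, uniformly for $N'\le n\le N$, we have $S=o(1)$, $m=y+o(1)$ and $A=2\beta_0+\kappa_0(y-\mu_0)^2+o(1)$. By (1), for all $t\le\tau$,
$$\Big(\frac{\ell-m}w\Big)^2\ge(1+\varepsilon-o(1))\frac43\ln\tau .$$
Since $d\ge N'$, Lemma 3(a) allows $p=\tau^{-2(1+\varepsilon)/3+o(1)}$ in Lemma 6. Then $\tau p=o(n_*)$, as required. Since $N=o(I(\tau))$, the result follows on letting $\varepsilon\downarrow0$. ∎

**Proof of Theorem 1.** Fix a small $\varepsilon>0$. If $T-n_{T+1,1}>\delta T$, then at least $\varepsilon T$ suboptimal pulls occur after $\tau=\lfloor(\delta-\varepsilon)T\rfloor$, and Lemma 1 applies with $\zeta$ small. Conversely, the event of Lemma 2 with $\tau=\lfloor(\delta+\varepsilon)T\rfloor$ implies $T-n_{T+1,1}>\delta T$ for large $T$.

If $\hat a_T^*\ne1$, then at least half of the pulls in the second half of the horizon are suboptimal. At least $\varepsilon T-1$ of them occur after $\tau=\lfloor(3/4-\varepsilon)T\rfloor$, so Lemma 1 applies. Conversely, the event of Lemma 2 with $\tau=\lfloor(3/4+\varepsilon)T\rfloor$ gives arm 2 a strict majority of the second half.

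Since $I(sT)\sim s^{1/3}I(T)$ for fixed $s>0$, letting $\varepsilon\downarrow0$ proves both claims. ∎

### A.3 Worst-case regret

Define $g_{k,n}=1$ for $n<H$, and $g_{k,n}=1\wedge(|m_{k,n}-\mu_k|+zw_{T,k,n})$ otherwise. Let
$$\Sigma=\sum_{t\le T}g_{a_t,n_{t,a_t}}=\sum_k\sum_{n<n_{T+1,k}}g_{k,n}.$$

**Lemma 7.** *Consider GN-VI($\rho$) or TS-VI, with $T\ge K\vee3$. Let $\varphi_t\ge0$ be numbers such that, on $\mathcal G$, arm 1 has $m+w\ge\mu_1-\varphi_t$ in every round with $\varphi_t<1$. For TS-VI assume also that $\varphi_t\ge1$ for $t\le K$. Then*
$$\mathbb E[R(T)]\le\sum_{t\le T}\varphi_t+1+8\,\mathbb E\Sigma+T\,\mathbb P(\mathcal G^c).$$
*Moreover, with probability at least $1-7KTe^{-L}$, both $\mathcal G$ and $R(T)\le C(\sum_{t\le T}\varphi_t+\Sigma+L)$ hold.*

**Proof.** Let $\mathbb P_t$ and $\mathbb E_t$ condition on the history before round $t$, and write $g_k=g_{k,n_{t,k}}$. We claim that if $\varphi_t\ge1$, or if arm 1 has $m+w\ge\mu_1-\varphi_t$, then
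$$\mathbb E_t\Delta_{a_t}\le\varphi_t+1/T+8\,\mathbb E_tg_{a_t}.\tag{10}$$
This is trivial if $\varphi_t\ge1$. Otherwise let $M=\max_{k\ge2}X_{t,k}$. By Lemma 3(a), outside conditional probability $1/T$, every arm with $g_k<1$ satisfies $|X_{t,k}-\mu_k|\le g_k$. In that case
$$\Delta_{a_t}\le g_{a_t}+\varphi_t+g_1\mathbf 1\{M<\mu_1-\varphi_t\}.$$
To see this, we may assume $a_t\ne1$ and $g_{a_t}<1$, so that $\Delta_{a_t}\le g_{a_t}+\mu_1-M$. This suffices if $M\ge\mu_1-\varphi_t$. If not, either $g_1=1\ge\Delta_{a_t}$ or $M\ge X_{t,1}\ge\mu_1-g_1$.

By conditional independence,
$$\mathbb P_t(a_t=1)\ge\mathbb P_t(X_{t,1}\ge\mu_1-\varphi_t)\,\mathbb P_t(M<\mu_1-\varphi_t)\ge\tfrac17\,\mathbb P_t(M<\mu_1-\varphi_t).$$
Since $g_1\mathbb P_t(a_t=1)\le\mathbb E_tg_{a_t}$, (10) follows. Summing it proves the first assertion. For the second, apply the first inequality of Lemma 3(b) to $\Delta_{a_t}$ and the second to $g_{a_t}$. ∎

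**Proof of Theorem 2.** Let $L\ge\ln^2T$ and $b=b_T\ge1$. Take $\varphi_t$ from Lemma 5, so that
$$\sum_{t\le T}\varphi_t\le C\sigma L\sqrt{KT}+CK(hL)^q\ln T .$$
For fixed $r>1$ and all $y\ge1$, we have $\sum_{n\ge1}1\wedge(y/n)^r\le C_ry$. Also $\sum_k\sqrt{n_{T+1,k}}\le\sqrt{KT}$. Hence (5) gives, on $\mathcal G$,
$$\Sigma\le C\sigma\sqrt{LKT}+CKH\ln T+CzKb^{2\gamma}+C\sum_kW_k,\qquad W_k=\sum_{n=1}^T1\wedge\frac{zb\sqrt{Q_{k,n}}}{n^{3/2}} .$$

*Expected regret.* Since $\mathbb E\sqrt{Q_{k,n}}\le\sigma\sqrt n$, we have $\mathbb EW_k\le Czb\sigma\ln T$. Take $L=3\ln^2T$, so that $T\,\mathbb P(\mathcal G^c)\le5$. Off $\mathcal G$ use $\Sigma\le T$. Lemma 7 gives the first claim.

*Tail.* On $\mathcal G$, (4) gives $W_k\le Czb\sigma\ln T+C(zbH)^{2/3}$. Note that $H\le(hL)^q$ and $z\ln T\le8L$. So, for every $\theta$, outside probability $7KTe^{-L}$,
$$R(T)\le C\Big(\sigma L\sqrt{KT}+zKb^{2\gamma}+K(hL)^q\ln T+K(zbH)^{2/3}\Big).\tag{11}$$
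If $\theta\ge1/2$, then $q=1/\gamma$, $h\le C\ln^2T$, and
$$(zbH)^{2/3}\le(bL)^{2/3}(z^2h^2L^2)^{1/3}\le bL+z^2(hL)^2 .$$
Thus (11) is at most $CL\sqrt{KT}+CK(L\ln^3T)^{1/\gamma}$. This is at most $x$ for
$$L=c\Big(\frac x{\sqrt{KT}}\wedge\frac{(x/K)^\gamma}{\ln^3T}\Big).$$
The assumed lower bound on $x$ ensures $L\ge8\ln^2T$, and then $7KTe^{-L}\le e^{-L/2}$. ∎

**Proof of Theorem 3.** Take $\Delta\le1/2$, $\sigma\le1$ and $K\le t\le T$. Under $\mathbb P_0$, arm 1 is $\mathcal N(0,\sigma^2)$ and all other arms are $\mathcal N(-\Delta,\sigma^2)$. Some arm $k\ne1$ has
$$\mathbb E_0n_{t+1,k}\le\bar n:=\frac{2\Lambda}{\Delta}\big(\sigma\sqrt{t/K}+(t/K)^\gamma\big).$$
Obtain $\mathbb P_1$ by changing that arm to $\mathcal N(\Delta,1)$. The divergence between the laws of the first $t$ rounds equals $\mathbb E_0n_{t+1,k}$ times the divergence between the two reward laws [10, Lemma 15.1]. It is therefore at most
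$$J=\bar n\big(\ln(1/\sigma)+2\Delta^2\big).$$
Let $F=\{n_{t+1,k}\le t/2\}$. If $\bar n\le t/4$, then $\mathbb P_0(F)\ge1/2$. Data processing gives $J\ge\mathbb P_0(F)\ln(1/\mathbb P_1(F))-\ln2$, so $\mathbb P_1(F)\ge\frac14e^{-2J}$. On $F$, the regret under $\mathbb P_1$ is at least $\Delta t/2$. We make two choices, each with $\Delta t/2>x$.

- Take $\sigma=1$, $t=T$ and $\Delta=4x/T$. Then $\bar n\le4\Lambda\sqrt{T/K}/\Delta\le T/4$ and $J\le32\Lambda x/\sqrt{KT}$.
- Take $t=\lfloor8x\rfloor$, $\sigma=(t/K)^{\gamma-1/2}$ and $\Delta=1/2$. The range of $x$ forces $x\ge2048\Lambda^2K$. Hence $\bar n=8\Lambda(t/K)^\gamma\le t/4$ and $\ln(1/\sigma)+\frac12\le\ln(x/K)$. It follows that $J\le32\Lambda(x/K)^\gamma\ln(x/K)$.

The better of the two choices proves the theorem. Both use $t=T$ when $x=T/8$. ∎

### A.4 Heavier tails

**Proof of Theorem 4.** Fix a small $\varepsilon>0$.

*Upper bound for GN-VI($\rho$).* With $L=T^{(\theta\wedge\gamma)-\varepsilon}$, every term in (11) is $o(T)$. The probability in question is thus at most $14Te^{-L}$ for large $T$.

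*Upper bound for TS-VI.* On $\mathcal G$, (4) gives
$$\mu_1-m-w\le\frac{C\sqrt{nL}+CH-\sigma_0b_t}n .$$
If $b_t$ exceeds a large multiple of $H$, the arithmetic–geometric mean inequality bounds this by $CL/b_t$. So Lemma 7 applies with $\varphi_t=CH/b_t$. On $\mathcal G$ we also have $\Sigma\le C(\sqrt{LT}+H\ln T+z\sqrt T\ln T)$. For $L=T^{\theta/2-\varepsilon}$ it follows that $R(T)=o(T)$ outside probability $14Te^{-L}$.

*Lower bound for TS-VI.* With probability $1-o(1)$, all $2T$ normal draws are at most $z$ in absolute value, and all sample means of arm 2 exceed $-z\sigma_0\sqrt T$. Independently, $Y_{1,1}<-3z\sigma_0\sqrt T$ with probability at least $\exp(-C(T\ln T)^{\theta/2})$. On these events, arm 1 is pulled only once.

*Lower bound for GN-VI($\rho$) by an outlier.* For a large constant $C_3$, with probability at least $1/2$, we have $\sup_nm_{1,n}\le C_3$ and $\sum_{i=2}^nY_{2,i}\ge-C_3n$ for all $n$. Independently, $Y_{2,1}\ge3C_3T$ with probability at least $e^{-CT^\theta}$. For large $T$, these events give $m_{2,n}>C_3$ for all $1\le n\le T$.

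Arm 2 is pulled in round 1 with probability $1/2$. By symmetry of the Student draws, it is then pulled with conditional probability at least $1/2$ in every later round. As $\delta<1/2$, comparison with a binomial variable gives $\mathbb P(R(T)>\delta\Delta_2T)\ge ce^{-CT^\theta}$.

*Lower bound for GN-VI($\rho$) by collapse.* Arm 1 gives positive probability to some bounded interval below $\mu_2-2$. Some subinterval of length $1/T$ therefore has probability at least $c/T$. Let $N=N'=\lceil T^\gamma\ln T\rceil$, and let $\mathcal E$ be the event that the first $N$ rewards of arm 1 lie in this subinterval.

On $\mathcal E$, at $n=N$, we have $m\le\mu_2-2+o(1)$, $A\le C$ and $S\le N/T^2$. The width bound in (5) gives $w\le C/\ln T$ for $t\le T$, so $zw\to0$. Lemma 6 now applies with $\tau=T$, $\ell=\mu_2-1$ and $p=T^{-2}$. It gives
$$\mathbb P(R(T)>\delta\Delta_2T)\ge\exp(-CT^\gamma\ln^2T).$$

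Taking the larger of the last two lower bounds and letting $\varepsilon\downarrow0$ completes the proof. ∎
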